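# Optimal Deterministic Acceleration of Backfitting in the Convex Double Penalty Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction rule with an interpretable part and a flexible part is often computed by backfitting. Wang and Zhou (2019) showed that the error shrinks by a factor $\kappa<1$ per iteration if the two function classes are separable or one penalty is strongly convex. We determine how far this factor can be reduced by deterministic algorithms, in the worst case over all sample sizes. We assume convex classes and penalties, impose separability on the spans of the classes, and take the separability and convexity constants to be known. If a backfitting iteration is used as a black box, with any working response and starting vector, the best factor is the root $\rho\in(0,1)$ of $\rho^2(4-\rho^2)^3=27\kappa^2$. The lower bound is strictly stronger than the sharp bound for first-order methods. It implies that no extrapolation of standard proximal gradient steps attains the optimal first-order rate. If the two fitting routines can be called separately, the best factor is $1-\sqrt{1-\kappa}$. We also find the best factor when the routines are available only at arbitrary fixed multiples of the intended tuning parameters.

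*keywords*: Acceleration; Backfitting; Double penalty model; Oracle complexity; Separability.

## 1 Introduction

An attraction of additive modelling is that each component can be fitted with existing software. Backfitting (Buja et al., 1989) passes residuals between the fitting routines until the fits settle. Wang and Zhou (2019) use it to combine an interpretable class with a flexible one, each carrying a convex penalty. They prove linear convergence and confirm numerically that their rate for separable classes is sharp for their algorithm. This leaves open how well any algorithm can do with the same routines.

For unpenalized linear classes, Chebyshev extrapolation reduces a factor $\kappa$ to $(1-s)/(1+s)$, where $s=\sqrt{1-\kappa}$ (Golub and Varga, 1961). For general convex penalties, a backfitting iteration is a proximal gradient step and can be accelerated by momentum (Chambolle and Pock, 2015). The optimal factor for first-order methods is $1-s$. The lower bound is due to Drori and Taylor (2022), and it is attained by Van Scoy et al. (2018) for smooth problems and by Upadhyaya et al. (2026) for composite ones. The last method, however, changes the proximal step size, which here means changing a tuning parameter.

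In this paper we find the optimal factor for two ways of using the routines. In the first, the algorithm runs whole backfitting iterations, as general-purpose accelerators do (Anderson, 1965; Varadhan and Roland, 2008). We construct a pair of penalties on which no deterministic algorithm of this kind attains $1-s$, and we give an algorithm that matches the resulting bound. In the second, the routines are called separately at fixed tuning parameters, and we obtain the optimal factor for every choice of those parameters. Han et al. (2027) make a related comparison of joint and separate calls for projections onto two affine subspaces. The gap found here comes from nonlinear fitting routines.

## 2 The model and an accelerated algorithm

### 2.1 Setting

We identify a function with its values at the $n$ design points, and write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. The double penalty estimator is

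$$(\hat f,\hat g)=\operatorname*{argmin}_{f\in\mathcal F,\,g\in\mathcal G}\ \|y-f-g\|_n^2+L_f(f)+L_g(g). \tag{1}$$

Fix constants $\theta\in(0,1]$ and $\gamma_f,\gamma_g\ge0$ such that

$$\kappa=\frac{4\theta^2}{(2+\gamma_f)(2+\gamma_g)}<1, \tag{2}$$

and put $\eta=\sqrt\kappa$ and $s=\sqrt{1-\kappa}$.

**Assumption 1.** The classes $\mathcal F$ and $\mathcal G$ are nonempty and convex. Each penalty is finite on its class, equal to $+\infty$ outside it, and lower semicontinuous. The functions $L_f-\gamma_f\|\cdot\|_n^2/2$ and $L_g-\gamma_g\|\cdot\|_n^2/2$ are convex. For all $f\in\operatorname{span}\mathcal F$ and $g\in\operatorname{span}\mathcal G$,
$$|\langle f,g\rangle_n|\le\theta\|f\|_n\|g\|_n .$$

The case $\gamma_f=\gamma_g=0$ corresponds to Theorem 1 of Wang and Zhou (2019), with $\kappa=\theta^2$. They state separability for members of the classes, which is the same as our condition when the classes are linear spaces. The case $\theta=1$ places no restriction on the angle. With one strongly convex penalty it corresponds to their Theorem 3, where $\kappa=2/(2+\gamma)$.

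For a working response $z\in\mathbb R^n$ and a multiplier $t>0$, the fitting routine for $\mathcal F$ returns
$$S_f^t(z)=\operatorname*{argmin}_{f\in\mathcal F}\ \|z-f\|_n^2+tL_f(f),$$
and $S_g^t$ is defined in the same way. A *sweep* takes any $z,f_0\in\mathbb R^n$ and returns both

$$g=S_g^1(z-f_0)\quad\text{and}\quad f=S_f^1(z-g). \tag{3}$$

Backfitting repeats (3) with $z=y$ and with $f_0$ equal to the previous $f$.

An algorithm is given $n$, $y$, $\theta$, $\gamma_f$ and $\gamma_g$, and learns about the classes and penalties only through its calls. It is deterministic, but may otherwise compute anything. Let $E_m^{\rm sw}$ be the infimum of the numbers $E$ for which some algorithm using at most $m$ sweeps returns $(\tilde f,\tilde g)$ with

$$\|\tilde f-\hat f\|_n+\|\tilde g-\hat g\|_n\le E\,(\|\hat f\|_n+\|\hat g\|_n) \tag{4}$$

for every $n$ and every problem satisfying Assumption 1. For fixed $t_f,t_g>0$, define $E_m^{\rm sep}$ in the same way, allowing at most $m$ calls to each of $S_f^{t_f}$ and $S_g^{t_g}$, in any order. The positive constants $c$ and $C$ below do not depend on $m$, $n$ or the particular problem.

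### 2.2 A normal form

Separability and strong convexity can be treated together by changing the inner product. Let $c_1=1+\gamma_g/2$ and $c_2=1+\gamma_f/2$. On $\mathcal H=\operatorname{span}\mathcal G\times\operatorname{span}\mathcal F$, define
$$[(g,f),(g',f')]=c_1\langle g,g'\rangle_n+c_2\langle f,f'\rangle_n-\eta^{-1}\{\langle g,f'\rangle_n+\langle f,g'\rangle_n\}.$$
This form is positive semidefinite because $\theta/\eta=\sqrt{c_1c_2}$. We write $|\cdot|$ for its seminorm and take subgradients with respect to it. On $\mathcal H^2$ the form is summed over the two components, and $2\times2$ matrices act by combining components.

Represent $g$ by $w_1=(g,0)$ and $f$ by $w_2=(0,f)$. Let
$$2\phi_1(w_1)=L_g(g)-(c_1-1)\|g\|_n^2-2\langle y,g\rangle_n,$$
with $\phi_1=+\infty$ at all other points of $\mathcal H$, and define $\phi_2$ likewise from $L_f$. Both functions are convex. Up to a constant, the objective in (1) is

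$$|w_1|^2-2\eta[w_1,w_2]+|w_2|^2+2\phi_1(w_1)+2\phi_2(w_2). \tag{5}$$

Its minimizer $\hat w$ is characterized by $-(M\hat w)_i\in\partial\phi_i(\hat w_i)$ for $i=1,2$, where
$$M=\begin{pmatrix}1&-\eta\\-\eta&1\end{pmatrix}.$$

For $x=(g,f)\in\mathcal H$, put $\pi_1x=c_1g-f/\eta$ and $\pi_2x=c_2f-g/\eta$. Write $(t_1,\gamma_1)=(t_g,\gamma_g)$ and $(t_2,\gamma_2)=(t_f,\gamma_f)$. Expanding the square shows that routine $i$, applied to the response $t_i(y+\pi_ix)$, computes

$$R_i(x)=\operatorname*{argmin}_w\ \lambda_i|w|^2-2[x,w]+2\phi_i(w),\qquad \lambda_i=\frac{2/t_i+\gamma_i}{2+\gamma_i}. \tag{6}$$

Let $N$ be lower triangular with diagonal $(\lambda_1,\lambda_2)$. An *$N$-call* at $x\in\mathcal H^2$ returns

$$w_1=R_1(x_1),\qquad w_2=R_2(x_2-N_{21}w_1). \tag{7}$$

Equivalently, $b=x-Nw$ satisfies $b_i\in\partial\phi_i(w_i)$.

With separate calls, the algorithm may choose $N_{21}$ freely. A sweep with $z=y+\pi_2x_2$ and $f_0=\pi_2x_2-\pi_1x_1$ is an $N$-call with
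$$N=N_{\rm sw}=\begin{pmatrix}1&0\\-\eta&1\end{pmatrix}.$$
Backfitting itself is the map $w_2\mapsto R_2(\eta R_1(\eta w_2))$ with $\lambda_1=\lambda_2=1$. Both $R_i$ are then nonexpansive, so it contracts by $\kappa$.

### 2.3 The algorithm

Choose $\rho\in(0,1)$, a positive diagonal matrix $D$, and diagonal matrices $\mu,\nu$ with entries in $[0,\rho^2]$ and $\mu\nu=0$. Define

$$\tilde N=(I-\nu)^{-1}N(I-\mu),\qquad P=\frac{DM+MD}{2(1-\rho^2)},\qquad T=D\tilde N+MD. \tag{8}$$

**Algorithm 1: Accelerated backfitting with $m\ge2$ calls**

1. Set $p^0=0$. Make an $N$-call at $0$ to obtain $w^0$, and set $b^0=-Nw^0$.
2. For $k=1,\dots,m-2$, make an $N$-call at
$$x^k=(I-\nu)(\tilde N-M)p^{k-1}+\nu b^{k-1}+N\mu w^{k-1}$$
to obtain $w^k$. Then set
$$b^k=x^k-Nw^k,\qquad \tilde w^k=(I-\mu)^{-1}(w^k-\mu w^{k-1}),$$
$$p^k=p^{k-1}+\tfrac12P^{-1}T(\tilde w^k-p^{k-1}).$$
3. Return the two fits from an $N$-call at $(N-M)p^{m-2}$.

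All inputs are linear combinations of earlier fits, so the spans of the classes need not be known. The output belongs to $\mathcal F\times\mathcal G$. Convergence reduces to an inequality in four real variables.

**Lemma 1.** *Suppose Assumption 1 holds, $P$ is positive definite, and*

$$Q(X,W)=X^\top PX-X^\top TW+W^\top D\tilde NW\ge0\quad\text{for all }X,W\in\mathbb R^2. \tag{9}$$

*Then Algorithm 1 satisfies (4) with $E=C\rho^m$.*

The proof uses weighted subgradient inequalities of the kind introduced by Zames and Falb (1968) and applied to optimization by Lessard et al. (2016). Condition (9) is of Nevanlinna–Pick type. See Scherer and Ebenbauer (2021) for a related approach to designing gradient methods.

## 3 Algorithms that use whole sweeps

### 3.1 The optimal factor

Let $\rho_{\rm sw}$ be the unique solution in $(0,1)$ of

$$\rho^2(4-\rho^2)^3=27\kappa^2. \tag{10}$$

**Theorem 1.** *For all $m\ge1$,*
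$$c\,\rho_{\rm sw}^m\le E_m^{\rm sw}\le C\rho_{\rm sw}^m .$$
*More precisely:*

*(a) For every deterministic algorithm using at most $m$ sweeps, there is a problem satisfying Assumption 1, with $n=6m+6$, on which*
$$\|\tilde f-\hat f\|_n\ge c\,\rho_{\rm sw}^m(\|\hat f\|_n+\|\hat g\|_n)>0 .$$
*Its classes are linear spaces, and each penalty is a convex piecewise linear function plus the ridge term in Assumption 1. The bound also holds if each sweep reports the penalties of its two fits.*

*(b) Algorithm 1 attains the upper bound with $N=N_{\rm sw}$, $\rho=\rho_{\rm sw}$, $\mu=\rho^2I$, $\nu=0$ and $D=\operatorname{diag}\{1,(4-\rho^2)/(3\kappa)\}$.*

For every $\kappa\in(0,1)$ we have $1-s<\rho_{\rm sw}<\kappa$. At the two ends of the range,
$$\rho_{\rm sw}\sim\frac{3\sqrt3}{8}\,\kappa\quad(\kappa\to0),\qquad \rho_{\rm sw}=1-\frac{\sqrt3}{2}\,s+O(s^2)\quad(\kappa\to1).$$
Thus the factor of Wang and Zhou can always be improved by reusing their iteration, but never to the first-order optimum. The lower bound already holds for the interpretable part alone.

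### 3.2 The hard penalties

Let $e_1,e_2,\dots$ be the coordinate vectors of a Euclidean space, and let $H_k=\operatorname{span}(e_1,\dots,e_k)$. Take $\rho\in(0,1)$ and positive numbers $\alpha>\beta$, $X$ and $W$ with

$$(\alpha-\beta)(X-W)=\rho^2\alpha X. \tag{11}$$

In $\mathbb R^{m+1}$, put
$$v=\sum_{j=1}^{m+1}\rho^je_j,\qquad u_k=\beta\sum_{j=1}^{k-1}\rho^je_j+\alpha\rho^ke_k\quad(k\le m),\qquad u_{m+1}=\beta v.$$
We call the following function a *staircase*:

$$\phi(w)=\max_{1\le k\le m+1}\{-\langle u_k,w\rangle-\omega_k\},\qquad \omega_k=(\alpha-\beta)W\sum_{j=1}^{k-1}\rho^{2j}. \tag{12}$$

**Lemma 2.** *(a) We have $-\beta v\in\partial\phi(Xv)$.*

*(b) Let $\lambda>0$ and $1\le k\le m$. Suppose $x\in H_k$ and $\langle x,e_k\rangle\le(\lambda W-\alpha)\rho^k$. Then the minimizer $w$ of $\lambda|w|^2-2\langle x,w\rangle+2\phi(w)$ lies in $H_k$ and satisfies $\langle w,e_k\rangle\le W\rho^k$.*

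Maxima of affine functions that reveal one coordinate at a time go back to Nemirovski and Yudin (1983). A single staircase recovers the factor of Drori and Taylor (2022).

To obtain a larger factor we place two staircases on the same coordinates. The first fit of a sweep reveals $e_k$, and Lemma 2(b) bounds its coefficient. The algorithm cannot amplify that coefficient before the second fit, so the second fit also stays in $H_k$.

### 3.3 Proximal gradient steps

Consider minimizing $h_1+h_2$ over a Euclidean space. Here $h_1$ is $q$-strongly convex with a $1$-Lipschitz gradient, $0<q<1$, and $h_2$ is closed, proper and convex. Denote the minimizer by $\hat x$.

**Corollary 1.** *Suppose a deterministic method learns only $\nabla h_1(x)$ and $\operatorname{prox}_{h_2}(x-\nabla h_1(x))$, at $m$ adaptively chosen points $x$. Then on some problem of dimension $6m+6$ its error is at least $c\,\rho_{\rm sw}^m\|\hat x\|>0$. Here $\rho_{\rm sw}$ solves (10) with $\kappa=1-q$, and exceeds $1-\sqrt q$.*

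The corollary covers momentum schemes such as that of Beck and Teboulle (2009), and Anderson acceleration, when they use the standard step size. Upadhyaya et al. (2026) attain the factor $1-\sqrt q$, and observe that their method does not apply the proximal map at the usual point. Corollary 1 shows that some departure from the standard step is necessary.

## 4 Algorithms that call the routines separately

We now let the algorithm act between the two fits. The routines use fixed multiples $t_f,t_g$ of the penalties, and the target is still (1). With $\lambda_1,\lambda_2$ as in (6), let

$$\rho_{\rm sep}=\max\left\{\frac{1-s}{1+s},\ \ 1-\frac{s}{\sqrt{\max(\lambda_1,\lambda_2)}},\ \ 1-\sqrt{\min(\lambda_1,\lambda_2)}\right\}. \tag{13}$$

**Theorem 2.** *Fix any $t_f,t_g>0$. Then $E_m^{\rm sep}\ge c\,\rho_{\rm sep}^m$ for all $m\ge1$. For each $\rho\in[\rho_{\rm sep},1)$ with $\rho>(1-s)/(1+s)$, a version of Algorithm 1 gives $E_m^{\rm sep}\le C\rho^m$. In particular,*
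$$\lim_{m\to\infty}(E_m^{\rm sep})^{1/m}=\rho_{\rm sep}.$$
*The lower bound $c\{(1-s)/(1+s)\}^m$ holds even if the algorithm chooses a new multiplier at every call.*

For $t_f=t_g=1$ the optimal factor is $1-s$. The first-order optimum is therefore attainable without changing either tuning parameter.

For $\gamma_f=\gamma_g=0$ and $t_f=t_g=t$, the optimal factor is
$$\max\left\{1-s\sqrt t,\ \ \frac{1-s}{1+s},\ \ 1-\frac1{\sqrt t}\right\}.$$
It equals the Chebyshev factor exactly when $4/(1+s)^2\le t\le(1+s)^2/(4s^2)$. Throughout this interval, the freedom to retune the routines cannot improve the factor. The same effect occurs for the problem of Section 3.3.

**Corollary 2.** *Let $q\le1/16$, and fix any step size $\tau\in[4,1/(4q)]$. For every $\rho>(1-\sqrt q)/(1+\sqrt q)$, there is a method that evaluates $\operatorname{prox}_{\tau h_1}$ and $\operatorname{prox}_{\tau h_2}$ at most $m$ times each and has error $O(\rho^m)$.*

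By comparison, Peaceman–Rachford splitting has worst-case factor
$$\max\left\{\frac{\tau-1}{\tau+1},\ \frac{1-q\tau}{1+q\tau}\right\}$$
on this class (Giselsson and Boyd, 2017). This equals the Chebyshev factor only at $\tau=q^{-1/2}$. Briceño-Arias and Roldán (2026) optimize a modified version of that scheme over its parameters, under more general curvature assumptions. Theorem 2 instead fixes the step sizes and optimizes over all deterministic algorithms.

## 5 Numerical comparison

Table 1 evaluates the formulas above.

| Backfitting, $\kappa$ | Whole sweeps | Separate calls, $t_f=t_g=1$ | Separate calls, best multipliers |
|---|---|---|---|
| 0.10 | 0.065 | 0.051 | 0.026 |
| 0.50 | 0.339 | 0.293 | 0.172 |
| 0.90 | 0.720 | 0.684 | 0.519 |
| 0.99 | 0.913 | 0.900 | 0.818 |

*Table 1: Worst-case factors per pair of fits when $\gamma_f=\gamma_g=0$. The last three columns are optimal among deterministic algorithms with the stated access.*

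As $s\to0$, the number of pairs of fits needed per unit decrease in log error behaves like $1/s^2$, $2/(\sqrt3\,s)$, $1/s$ and $1/(2s)$ in the four columns, respectively.

## 6 Discussion

The best convergence factor for the convex double penalty model depends on how the fitting routines may be used. Whole sweeps already give a square-root reduction in the number of fits when $\kappa$ is near one. Acting between the two fits gives a further strict gain, and one suitable change of tuning parameters gives all that remains.

Our bounds identify the factor but not the leading constant. The lower bounds concern deterministic algorithms and need a sample size proportional to the number of calls. Algorithm 1 changes the working response. If every sweep must use $z=y$, Theorem 1(a) still applies, but we do not know the optimal factor. The corresponding questions for three or more classes are not settled here.

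## Appendix A Proof of Lemmas

### A.1 Proof of Lemma 1

Let $\hat b=-M\hat w$ and $\hat x=(N-M)\hat w$, so that the $N$-call at $\hat x$ returns $\hat w$. Suppose the call at $x$ returns $w$, and let $b=x-Nw$. Monotonicity of subgradients and the Cauchy–Schwarz inequality give
$$\lambda_1|w_1-\hat w_1|\le|x_1-\hat x_1|,\qquad \lambda_2|w_2-\hat w_2|\le|x_2-\hat x_2|+|N_{21}|\,|w_1-\hat w_1|.$$
Hence

$$|w-\hat w|+|b-\hat b|\le C|x-\hat x|. \tag{A.1}$$

Fix a block $i$ and omit its index. Define the nonnegative numbers
$$B_k=\phi(w^k)-\phi(\hat w)-[\hat b,w^k-\hat w],\qquad B_k^*=\phi(\hat w)-\phi(w^k)-[b^k,\hat w-w^k].$$
Their sum is $[b^k-\hat b,w^k-\hat w]$. The subgradient inequalities at $w^k$ and at $w^{k-1}$ give, respectively,
$$[b^k-\hat b,\,w^k-w^{k-1}]\ge B_k-B_{k-1},\qquad [b^k-b^{k-1},\,w^k-\hat w]\ge B_k^*-B_{k-1}^*.$$

Put $\tilde b^k=(I-\nu)^{-1}(b^k-\nu b^{k-1})$. If $\nu_i=0$, then in block $i$ we have $\tilde b^k=b^k$ and $\tilde w^k=w^k+\frac{\mu_i}{1-\mu_i}(w^k-w^{k-1})$. Therefore
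$$[\tilde b^k-\hat b,\tilde w^k-\hat w]\ge\frac{B_k-\mu_iB_{k-1}}{1-\mu_i}\ge\frac{B_k-\rho^2B_{k-1}}{1-\mu_i}.$$
Otherwise $\mu_i=0$, and the same argument gives this inequality with $B^*$ and $\nu_i$ in place of $B$ and $\mu_i$.

Multiply by $D_{ii}$ and add over the two blocks. This yields numbers $\ell_k\ge0$ such that

$$\ell_k-\rho^2\ell_{k-1}\le[\tilde b^k-\hat b,\,D(\tilde w^k-\hat w)]. \tag{A.2}$$

By (A.1) at $x=0$, we have $\ell_0\le C|\hat w|^2$.

The definition of $x^k$ is equivalent to $\tilde b^k+\tilde N\tilde w^k=(\tilde N-M)p^{k-1}$. Write $\delta=p^{k-1}-\hat w$ and $\Delta=\tilde w^k-p^{k-1}$. Then $\tilde b^k-\hat b=-M\delta-\tilde N\Delta$ and $\tilde w^k-\hat w=\delta+\Delta$. Thus (A.2) becomes
$$\ell_k-\rho^2\ell_{k-1}\le-(1-\rho^2)[\delta,P\delta]-[\delta,T\Delta]-[\Delta,D\tilde N\Delta].$$
Let $K=P^{-1}T/2$. Since $p^k-\hat w=\delta+K\Delta$,
$$[p^k-\hat w,P(p^k-\hat w)]=[\delta,P\delta]+[\delta,T\Delta]+[K\Delta,PK\Delta].$$
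Put $V_k=\ell_k+[p^k-\hat w,P(p^k-\hat w)]$. Adding the last two displays gives
$$V_k-\rho^2V_{k-1}\le[\Delta,(K^\top PK-D\tilde N)\Delta].$$

Taking $X=KW$ in (9) shows that the symmetric part of $K^\top PK-D\tilde N$ is negative semidefinite. The form $[\cdot,\cdot]$ is positive semidefinite, so $V_k\le\rho^2V_{k-1}$. Because $P$ is positive definite, it follows that $|p^k-\hat w|\le C\rho^k|\hat w|$.

By (A.1), the last call returns $w$ with $|w-\hat w|\le C\rho^m|\hat w|$. Finally, $|(g,0)|=\sqrt{c_1}\|g\|_n$ and $|(0,f)|=\sqrt{c_2}\|f\|_n$, which gives (4). ∎

### A.2 Proof of Lemma 2

(a) For $k\le m$, condition (11) gives
$$\langle u_k-u_{m+1},Xv\rangle\ge\rho^{2k}X\Big(\alpha-\frac{\beta}{1-\rho^2}\Big)=\frac{(\alpha-\beta)W\rho^{2k}}{1-\rho^2}\ge\omega_{m+1}-\omega_k .$$
Hence the last piece in (12) is active at $Xv$. Its gradient is $-\beta v$.

(b) Let $\phi^{(k)}\le\phi$ be the maximum of the first $k$ pieces, and let $w$ be the minimizer with $\phi^{(k)}$ in place of $\phi$. Then $\lambda w-x$ is a convex combination of $u_1,\dots,u_k$. It follows that $w\in H_k$ and
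$$\lambda\langle w,e_k\rangle\le\langle x,e_k\rangle+\alpha\rho^k\le\lambda W\rho^k.$$
For $j>k$, piece $j$ minus piece $k$, evaluated at $w$, equals
$$(\alpha-\beta)\rho^k\langle w,e_k\rangle-(\omega_j-\omega_k)\le0 .$$
Thus $\phi(w)=\phi^{(k)}(w)$, and $w$ is also the minimizer for $\phi$. ∎

### A.3 A lemma for the lower bounds

We use the resisting rotation argument of Nemirovski and Yudin (1983). Let $\phi_1,\phi_2$ be closed proper convex functions on $\mathbb R^d$. Interpret (5)–(7) with the Euclidean inner product, and let $\hat w$ minimize (5).

Suppose that, for $k_0\le k<d$, every permitted call with inputs in $H_k$ has outputs in $H_{k+1}$. A routine is called *idle* if it maps each such $H_k$ into itself.

**Lemma 3.** *Consider a deterministic algorithm that makes at most $m$ sweeps, or at most $m$ calls to each routine. Suppose it makes at most $d-1-k_0$ calls other than calls to an idle routine. Then there is a problem satisfying Assumption 1, with $y=0$ and $n=2(d+2m+2)$, on which*
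$$\sqrt{c_1}\,\|\hat g\|_n=|\hat w_1|,\qquad \sqrt{c_1}\,\|\tilde g-\hat g\|_n\ge|\langle\hat w_1,e_d\rangle|,$$
*and the same relations hold for $f$, $c_2$ and $\hat w_2$. This remains true if calls report the penalties of their fits.*

*Proof.* Identify $(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$ isometrically with $\mathbb R^2\otimes H$, where $\dim H=d+2m+2$. Choose unit vectors $\epsilon_1,\epsilon_2\in\mathbb R^2$ with inner product $-\theta$. Given a linear isometry $O:\mathbb R^d\to H$, let $\mathcal G$ consist of the vectors
$$g=c_1^{-1/2}\,\epsilon_1\otimes Ow\quad\text{with }\phi_1(w)<\infty,$$
and put $L_g(g)=(c_1-1)\|g\|_n^2+2\phi_1(w)$. Define $\mathcal F$ and $L_f$ in the same way with index $2$. Assumption 1 holds, and with $y=0$ the objective (1) equals (5).

For $z\in\mathbb R^n$, define $z_{(i)}\in H$ by $\langle z_{(i)},h\rangle=c_i^{-1/2}\langle z,\epsilon_i\otimes h\rangle_n$. In the coordinates $w$, routine $i$ returns $R_i(O^\top z_{(i)}/t_i)$. A sweep is the $N_{\rm sw}$-call at $(O^\top(z-f_0)_{(1)},\,O^\top z_{(2)})$. Thus the algorithm submits at most $2m$ vectors of $H$.

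We choose the columns of $O$ during the run. Fix the first $k_0$ arbitrarily. At each call that is not idle, fix one more column, orthogonal to the earlier columns and to all vectors submitted so far, including the current ones. At the end, choose the remaining columns orthogonal also to $\tilde g_{(1)}$ and $\tilde f_{(2)}$. The dimension of $H$ permits all these choices.

If $k$ columns were fixed before a call, then $O^\top$ maps its inputs into $H_k$. Its reply and the associated penalties therefore depend only on the columns fixed by the time it is answered. Hence all replies are correct for the final $O$. The column $Oe_d$ is chosen at the end, and taking inner products with $\epsilon_i\otimes Oe_d$ gives the error bounds. ∎

## Appendix B Proof of Theorem 1

For $\rho\in(0,1)$, let $a=\{(4-\rho^2)/3\}^{1/2}$. Then $a>1>\rho$, and (10) can be written as

$$3a^2+\rho^2=4,\qquad \kappa=\rho a^3. \tag{B.1}$$

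The logarithmic derivative of $\rho a^3$ is $4(1-\rho^2)/\{\rho(4-\rho^2)\}>0$. So $\rho a^3$ increases from $0$ to $1$, and the root is unique.

Since $(2-\rho)(2+\rho)^3<27$ on $(0,1)$, we have $1<a^3<2-\rho$. This gives $\rho<\kappa<\rho(2-\rho)$, that is, $1-s<\rho_{\rm sw}<\kappa$. The expansions in Section 3.1 follow from $a^3\to8/(3\sqrt3)$ as $\rho\to0$, and from $\log\kappa=-(1-\rho^2)^2/3+O((1-\rho)^3)$ as $\rho\to1$.

For the rest of the proof, $\rho=\rho_{\rm sw}$ and $N=N_{\rm sw}$.

**Upper bound.** Here $\tilde N=(1-\rho^2)N$ and $D=\operatorname{diag}(1,a^2/\kappa)$. From (8) and (9),

$$(1-\rho^2)\,Q\Big(X,\frac{W}{1-\rho^2}\Big)=(W-X)^\top D(NW-MX)+\rho^2X^\top DNW. \tag{B.2}$$

Write $X=(\xi_1,\eta\xi_2)^\top$ and $X-W=(\zeta_1,\eta\zeta_2)^\top$. The right side of (B.2) is
$$\zeta_1(\zeta_1-\kappa\xi_2)+\rho^2\xi_1(\xi_1-\zeta_1)+a^2\big\{\zeta_2(\zeta_2-\zeta_1)+\rho^2\xi_2(\xi_2-\xi_1-\zeta_2+\zeta_1)\big\}.$$
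By (B.1), this equals

$$\rho^2\Big(\xi_1-\frac{\zeta_1+a^2\xi_2}{2}\Big)^2+a^2\Big(\zeta_2-\frac{\zeta_1+\rho^2\xi_2}{2}\Big)^2+\frac{a^2}{2}(\zeta_1-\rho a\xi_2)^2. \tag{B.3}$$

Hence (9) holds. The sum (B.3) vanishes only when $(X,W)$ is a multiple of

$$X=\Big(\frac{a(a+\rho)}2,\ \eta\Big)^{\!\top},\qquad W=\Big(\frac{a(a-\rho)}2,\ \frac{\eta(3a+\rho)(a-\rho)}4\Big)^{\!\top}. \tag{B.4}$$

This $W$ is nonzero, so the form $Q(\cdot,0)$ is positive definite. Its matrix is $P$. Lemma 1 now proves (b). For $m=1$, the zero estimate satisfies (4) with $E=1$.

**Lower bound.** Take $X$ and $W$ from (B.4), and put $\alpha=NW$ and $\beta=MX$. Using (B.1), we obtain
$$\alpha_1=\frac{a(a-\rho)}2,\qquad \alpha_1-\beta_1=\frac{\rho a(a^2-\rho^2)}4,\qquad X_1-W_1=\rho a,$$
$$\alpha_2=\frac{\eta(a^2-\rho^2)}4,\qquad \alpha_2-\beta_2=\frac{\eta\rho(a-\rho)}2,\qquad X_2-W_2=\frac{\eta\rho(a+\rho)}2 .$$
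Also $\beta_1=\alpha_1W_2/\eta>0$ and $\beta_2=\eta(a-\rho)^2/4>0$. Multiplying out shows that $(\alpha_i,\beta_i,X_i,W_i)$ satisfies (11) for both $i=1$ and $i=2$. Let $\phi_i$ be the corresponding staircase.

By Lemma 2(a) and $\beta=MX$, the minimizer of (5) is $\hat w_i=X_iv$.

Now consider a sweep with $x_1,x_2\in H_{k-1}$, where $k\le m$. Since $W_1-\alpha_1=0$, Lemma 2(b) with $\lambda=1$ gives $w_1\in H_k$ and $\langle w_1,e_k\rangle\le W_1\rho^k$. The second input $x_2+\eta w_1$ then lies in $H_k$, and
$$\langle x_2+\eta w_1,e_k\rangle\le\eta W_1\rho^k=(W_2-\alpha_2)\rho^k .$$
A second application of Lemma 2(b) gives $w_2\in H_k$.

Lemma 3 therefore applies with $k_0=0$ and $d=m+1$, so that $n=6m+6$. We have
$$\langle\hat w_2,e_{m+1}\rangle=X_2\rho^{m+1},\qquad |\hat w_i|\le\frac{X_i\rho}{\sqrt{1-\rho^2}},$$
which proves (a). ∎

## Appendix C Proof of Theorem 2

**Upper bound.** Let $\rho$ be as in the theorem, and put $A=(1+\rho)/(1-\rho)$. Then $A>1/s$, so $J=[1/A,\,s^2A]$ is a nonempty interval. The condition $\rho\ge\rho_{\rm sep}$ gives
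$$\frac{1-\rho^2}{A}=(1-\rho)^2\le\lambda_i\le\frac{s^2}{(1-\rho)^2}=\frac{s^2A}{1-\rho^2}.$$
We can thus choose $\mu_i,\nu_i\in[0,\rho^2]$, with $\mu_i\nu_i=0$, such that
$$\tilde\lambda_i=\lambda_i\frac{1-\mu_i}{1-\nu_i}\in J.$$
These are the diagonal entries of $\tilde N$. The entry $\tilde N_{21}$ is at our disposal, because $N_{21}$ is.

Take $D=\operatorname{diag}(\rho,1)$. The matrix
$$\Gamma=(1-\rho^2)P=\begin{pmatrix}\rho&-(1+\rho)\eta/2\\-(1+\rho)\eta/2&1\end{pmatrix}$$
has determinant $\{(1+\rho)^2s^2-(1-\rho)^2\}/4>0$, so $P$ is positive definite.

It remains to find, for each diagonal in $J^2$, a value of $\tilde N_{21}$ for which (9) holds. Since $Q$ is affine in $\tilde N$, it suffices to treat the four corners of $J^2$ and take convex combinations.

*Case 1: at least one $\tilde\lambda_i$ equals $1/A$.* Set $\tilde N_{21}=-(1-\rho)\eta$. Then $T$ is symmetric, so $T=\Gamma+\Sigma$, where $\Sigma$ is the symmetric part of $D\tilde N$. We have
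$$\Sigma-\Gamma/A=\operatorname{diag}\{\rho(\tilde\lambda_1-1/A),\ \tilde\lambda_2-1/A\}\succeq0 .$$
The matrix $A\Gamma-\Sigma$ has positive diagonal entries and determinant
$$\rho\{(A-\tilde\lambda_1)(A-\tilde\lambda_2)-\kappa(A^2-1)\}.$$
This is nonnegative, because one of the numbers $A-\tilde\lambda_i$ equals $A-1/A$ and the other is at least $\kappa A$.

Choose a basis in which $\Gamma=I$ and $\Sigma=\operatorname{diag}(\sigma_1,\sigma_2)$. We have shown that $\sigma_j\in[1/A,A]$. In this basis,
$$Q=\sum_{j=1}^2\Big\{\frac{X_j^2}{1-\rho^2}-(1+\sigma_j)X_jW_j+\sigma_jW_j^2\Big\}.$$
Each summand is nonnegative, since $(1-\rho^2)(1+\sigma)^2\le4\sigma$ for $\sigma\in[1/A,A]$.

*Case 2: $\tilde\lambda_1=\tilde\lambda_2=s^2A$.* Case 1 remains valid when $\eta$ is replaced by $-\eta$, that is, when $M$ is replaced by $M'=s^2M^{-1}$. It provides a lower triangular $N'$ with diagonal $(1/A,1/A)$ for which the corresponding form $Q'$ is nonnegative. Put $\tilde N=s^2(N')^{-1}$, which has the required diagonal. From
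$$Q(X,W)=(W-X)^\top D(\tilde NW-MX)+\frac{\rho^2}{1-\rho^2}X^\top DMX$$
we obtain $s^2Q(X,W)=Q'(MX,\tilde NW)\ge0$.

Lemma 1 now gives the upper bound.

**Lower bound.** We treat the three terms of (13) in turn, ignoring any that is not positive.

*First term.* We use the classical tridiagonal construction (Nesterov, 2004). Let $d=2m+2$ and $v_k=(e_k+e_{k+1})/\sqrt2$ for $1\le k<d$. Let $\phi_1(w)=-h\langle e_1,w\rangle$ on the span of the $v_k$ with odd $k$, and let $\phi_2=0$ on the span of those with even $k$. Both functions are $+\infty$ elsewhere. In terms of the coefficients $\xi_k$ of the $v_k$, the objective (5) is
$$\sum_k\xi_k^2-\eta\sum_k\xi_k\xi_{k+1}-\sqrt2\,h\,\xi_1 .$$
Put $r=\{(1-s)/(1+s)\}^{1/2}$, so that $r+1/r=2/\eta$. The sequence $\xi_k=r^k-r^{2d-k}$ satisfies the stationarity equations for $k\ge2$. Choose $h$ so that it satisfies the first equation too. Then
$$|\hat w_i|\le\frac r{\sqrt{1-r^2}},\qquad \langle\hat w_1,e_d\rangle=\frac{r^{2m+1}(1-r^2)}{\sqrt2}.$$

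For any multiplier, $R_i(x)$ is a multiple of the projection of $x$, or of $x+he_1$, onto the relevant span. It therefore maps $H_k$ into $H_{k+1}$ for $k\ge1$. Lemma 3 with $k_0=1$ gives the bound $cr^{2m}$, even when the multipliers vary.

*Second term.* Suppose $\lambda_i>s^2$. Condition (11) holds with
$$X=1,\qquad W=s/\sqrt{\lambda_i},\qquad \alpha=\lambda_iW,\qquad \beta=s^2,\qquad \rho=1-W.$$
Let $\phi_i$ be this staircase. Let the other function be zero, so that its routine is idle. By Lemma 2(a), the minimizer has $\hat w_i=v$ and other component $\eta v$. By Lemma 2(b), $R_i$ maps $H_{k-1}$ into $H_k$. Lemma 3 with $k_0=0$ and $d=m+1$ gives the bound $c(1-s/\sqrt{\lambda_i})^m$.

*Third term.* Suppose $\lambda_i<1$. Let $\psi$ be the staircase with
$$X=1,\qquad W=\sqrt{\lambda_i},\qquad \alpha=W/\lambda_i,\qquad \beta=1,\qquad \rho=1-W.$$
Let $\phi_i$ be the convex conjugate of $\psi$. Let the other class be $\{0\}$, so that its routine is idle. Lemma 2(a) gives $-v\in\partial\psi(v)$. Hence $v\in\partial\phi_i(-v)$, and $\hat w_i=-v$.

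If $w=R_i(x)$ and $u=x-\lambda_iw$, then $u\in\partial\phi_i(w)$, and so $(x-u)/\lambda_i\in\partial\psi(u)$. Thus $u$ is the minimizer in Lemma 2(b), with $\lambda=1/\lambda_i$ and input $x/\lambda_i$. For $x\in H_{k-1}$ this gives $u\in H_k$, and hence $w\in H_k$. Lemma 3 gives the bound $c(1-\sqrt{\lambda_i})^m$. ∎

## Appendix D Proof of Corollaries 1 and 2

Take $y=0$, $\theta=1$, $\gamma_f=0$ and $\gamma_g=2q/(1-q)$, so that $\kappa=1-q$ and $s=\sqrt q$. Set
$$h_1(x)=\tfrac12\min_g\{\|x+g\|_n^2+L_g(g)\},\qquad h_2=L_f/2 .$$
Then $\hat f$ minimizes $h_1+h_2$. The function $h_1$ is the Moreau envelope of a $q/(1-q)$-strongly convex function. By conjugacy, such envelopes are exactly the $q$-strongly convex functions with $1$-Lipschitz gradient.

With $g=S_g^1(-x)$, we have
$$\nabla h_1(x)=x+g,\qquad \operatorname{prox}_{h_2}(x-\nabla h_1(x))=S_f^1(-g).$$
Each query in Corollary 1 is therefore answered by one sweep with $z=0$ and $f_0=x$. The problem in Theorem 1(a) has $y=0$, so Corollary 1 follows.

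For Corollary 2, note that
$$\operatorname{prox}_{\tau h_1}(x)=\frac{x-\tau S_g^{1+\tau}(-x)}{1+\tau},\qquad \operatorname{prox}_{\tau h_2}=S_f^\tau .$$
The two proximal maps thus provide the routines with $t_g=1+\tau$ and $t_f=\tau$. For $\tau\in[4,1/(4q)]$,
$$\lambda_1=\frac{1+q\tau}{1+\tau}\in\Big[\frac{5q}{1+4q},\frac{1+4q}5\Big],\qquad \lambda_2=\frac1\tau\in\Big[4q,\frac14\Big].$$
Since $5(1+s)^2-4(1+4s^2)=(1-s)(1+11s)\ge0$, both numbers lie in $[4s^2/(1+s)^2,\ (1+s)^2/4]$. On this interval $\rho_{\rm sep}=(1-s)/(1+s)$, and Theorem 2 applies. ∎
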